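# Limits of Genetic Crossing-Over on Ferromagnetic Energy Barriers in Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of reversible genetic crossing-over on the low-temperature energy barrier $\Gamma$ of the Metropolis algorithm is studied for submodular (ferromagnetic) energies of a fixed number $n$ of binary variables. If the population is subexponential in the inverse temperature, no recombination that conserves the genes at each site changes the barrier. With two-parent crossing-over and a population of any size, the barrier remains at least $\Gamma/(8\log_2 2n)$. The logarithm is needed. For the zero-field Ising model on a connected graph, uniform crossing-over in an exponentially large population replaces the cutwidth of the graph by its carving width, up to a factor of two. On large ternary trees this gives an exponential saving even when the updates of all individuals are counted.

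## 1 Introduction

Genetic operator MCMC (GO-MCMC), introduced by Lukka and Kujala [1], runs a population of Metropolis chains and lets pairs of them exchange components. The two offspring are accepted or rejected jointly, so the target distribution is preserved. We ask how much of an energy barrier such exchanges can remove when the target is a ferromagnet.

At a large inverse temperature $\beta$, a Metropolis chain on a finite set needs a time of order $e^{\beta\Gamma}$ to relax. Here $\Gamma$ is the largest climb in energy needed to reach a given ground state [2]. A method which only improves the factor in front of the exponential is of little use in this regime, so the quantity to compare is the exponent.

Crossing-over appears well suited to lowering it. Two individuals can each prepare half of a large excitation, and one exchange can join the halves. In optimization, crossing-over is known to give an exponential gain on the Ising model on a tree, even with two individuals [3]. For sampling, the comparison in [1] between GO-MCMC and the Swendsen-Wang algorithm [4] is informal. The convergence theorem there shows only that the qualitative convergence properties of the mutation kernel are kept.

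The answer turns out to depend on the population size $N$. Let the energy be a submodular function of $n$ bits, with $n$ fixed and $\beta\to\infty$.

1. If $N=e^{o(\beta)}$, the exponent is exactly $\Gamma$. This holds for every reversible recombination that conserves the genes at each site, whatever the number of parents.
2. For two-parent crossing-over and arbitrary $N$, the exponent is at least $\Gamma/(8\log_2 2n)$.
3. For the zero-field Ising model on a connected graph, $\Gamma$ is the cutwidth. The best exponent attainable with two parents lies between one half and twice the carving width. On ternary trees the two widths differ by a factor of order $\log n$, so the second statement is sharp up to its constant.

The constants in the bounds depend on $n$. The results therefore concern energy barriers, and not large systems at a fixed temperature.

The next sections define the sampler, prove the three statements, relate them to earlier work, and give examples.

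## 2 GO-MCMC at low temperature

A state is a subset $x$ of $V=\{1,\dots,n\}$, $n\ge2$, namely the set of sites carrying a one. The target is $\pi(x)\propto e^{-\beta H(x)}$ with $\min H=0$. Thus $\pi(x)\le e^{-\beta H(x)}$, and $\pi(g)\ge2^{-n}$ for a ground state $g$. The energy is *submodular* if

$$H(x\cap y)+H(x\cup y)\le H(x)+H(y). \tag{1}$$

This includes all Ising ferromagnets with arbitrary external fields.

The mutation kernel $P$ picks a uniform site, proposes a fair bit for it, and applies the Metropolis rule. A *crossing* is a transition $(x,y)\to(x',y')$ with $x'\cap y'=x\cap y$ and $x'\cup y'=x\cup y$. In other words, the parents exchange their bits on some set of sites.

We run a population of $N\ge2$ individuals in continuous time, each mutating at rate one. The Dirichlet form on $L^2(\pi^{\otimes N})$ and the spectral gap are

$$\mathcal E(F)=\sum_i\langle F,(I-P_i)F\rangle+\mathcal E_{\rm rec}(F),\qquad \gamma_N=\inf_F\frac{\mathcal E(F)}{\operatorname{Var}F}. \tag{2}$$

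We consider three nested classes of recombination.

- A *conservative recombination* is any jump process, reversible for $\pi^{\otimes N}$, that preserves the number of ones at each site. Its rates are unrestricted.
- A *two-parent crossing-over* has $\mathcal E_{\rm rec}(F)=\frac1{N-1}\sum_{i<j}\langle F,(I-R_{ij})F\rangle$. Here $R$ is any $\pi^{\otimes2}$-reversible kernel that makes only crossings and treats the parents symmetrically. It may depend on $H$ and $\beta$.
- *Uniform crossing-over* is the kernel $R$ that proposes an exchange on a uniformly random set of sites and accepts with probability $\min\{1,\pi(x')\pi(y')/(\pi(x)\pi(y))\}$.

A *path* is a sequence of states in which consecutive states differ in at most one site. Its *height* is the largest energy on it. Let $\Phi(x,y)$ be the least height of a path from $x$ to $y$. The barrier is

$$\Gamma=\max_x\,[\Phi(x,g)-H(x)], \tag{3}$$

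which does not depend on the choice of the ground state $g$. We assume $\Gamma>0$.

By Holley & Stroock [2], a finite Metropolis chain with a symmetric irreducible proposal has a spectral gap within constant factors of $e^{-\beta\Gamma}$, where paths follow the proposal and the constants depend only on it. Independent copies of a chain have the same gap as one copy, and recombination only increases $\mathcal E$. Hence

$$\gamma_N\ge C_n^{-1}e^{-\beta\Gamma}. \tag{4}$$

Here and below, $C_n$ depends only on $n$ and may change between occurrences.

The algorithm in [1] updates the whole population in rounds, using a random pairing for recombination. Since $1-\prod\lambda_i\le\sum(1-\lambda_i)$ for $\lambda_i\in[-1,1]$, all our upper bounds on the gap also hold for that kernel. The lower bound for uniform crossing-over holds for it after division by a factor of order $N$, at any fixed recombination rate in $(0,1)$, because $P$ and $R$ have holding probabilities bounded below.

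## 3 Mathematics and asymptotic relaxation

We first show that the deepest trap of a submodular energy can be taken to be a monotone event. This gives the bound for small populations. We then construct functions that are nearly conserved in populations of any size, and finally treat the Ising model.

### 3.1 Definitions

Throughout this section $H$ is submodular. We write $z+i$ for $z\cup\{i\}$. Intersecting or uniting every state of a path with a fixed set gives a path. Since $H\ge0$,

$$H(x\cap y),\ H(x\cup y)\ \le\ H(x)+H(y). \tag{5}$$

A state $a$ is *closed* if no superset of it has lower energy. For a closed state $a$, a ground state $g$ and any $z$, inequality (1) gives

$$H(z\cap a)\le H(z),\qquad H(z\cup g)\le H(z). \tag{6}$$

Complementing all states preserves submodularity, paths and crossings.

It will be convenient to have $H$ injective. This is achieved by adding $\epsilon\sum_{i\in x}2^i$ for a small $\epsilon>0$ and subtracting the new minimum. The perturbed energy is submodular, and its barrier tends to $\Gamma$ as $\epsilon\to0$.

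For injective $H$, let $\bar x$ be the superset of $x$ of least energy. An *escape* from $x\ne g$ is a path to a state of lower energy. The *depth* $D(x)$ is the least height of an escape, minus $H(x)$. Concatenating escapes shows that $\Gamma=\max_{x\neq g}D(x)$.

### 3.2 Traps and small populations

The first proposition uses the uncrossing argument from the theory of graph searching (cf. [5, 6]).

**Proposition 3.1** *Let $a$ be closed and $L>H(a)$. Let $\mathcal C$ be the set of end points of decreasing paths from $a$ of height less than $L$. Let $U=U(a,L)$ consist of all supersets of members of $\mathcal C$.*

*(i) If $z\in U$, then $z\cap a\in U$ and $H(z)\ge\min_{\mathcal C}H$.*

*(ii) If $z\notin U$ and $z+i\in U$, then $H(z)\ge L$.*

*In particular, every path from $a$ of height less than $L$ stays in $U$.*

*Proof.* Let $y\in U$, say $y\supseteq c_0\in\mathcal C$. Let $c$ minimize $H$ among the sets between $c_0$ and $y\cap a$. Take a decreasing path $(p_t)$ from $a$ to $c_0$ of height less than $L$. Each $p_t\cap c$ lies between $c_0$ and $y\cap a$, so

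$$H(p_t\cup c)\le H(p_t)+H(c)-H(p_t\cap c)\le H(p_t).$$

The path $(p_t\cup c)$ decreases from $a$ to $c$, so $c\in\mathcal C$. As $H(y)\ge H(y\cap a)\ge H(c)$, this proves (i).

For (ii), take $y=z+i$ and the same $c$. Since $z\notin U$, we have $i\in c$, and $c\cap z=c\setminus\{i\}$ is not in $\mathcal C$. Hence $H(c\cap z)\ge L$. The union of $c$ and $z\cap a$ is $y\cap a$, and therefore

$$H(z)\ge H(z\cap a)\ge H(c\cap z)+H(y\cap a)-H(c)\ge L.\qquad\square$$

**Proposition 3.2** *Let $H$ be injective, with ground state $g$.*

*(i) The state $\bar x$ is closed, contains $g$, and is contained in every closed superset of $x$.*

*(ii) If $x\not\subseteq g$, then $x$ has an escape of height at most $H(x)+D(\bar x)$ through sets between $x\cap g$ and $x$.*

*(iii) Possibly after complementing all states, $\Gamma=D(a)$ for a closed $a\ne g$.*

*(iv) If $a\ne g$ is closed and $D(a)>0$, then $H\ge H(a)$ on $U(a,H(a)+D(a))$.*

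*Proof.* Part (i) follows from (6) and injectivity.

For (ii), take an optimal escape $(p_t)$ from $\bar x$. By (6) we may assume that all $p_t$ contain $g$. Since $H(x\cup p_t)\ge H(\bar x)$,

$$H(x\cap p_t)-H(x)\le H(p_t)-H(\bar x).$$

So $(x\cap p_t)$ is the required escape.

For (iii), let $D(x)=\Gamma$. After complementing if necessary, $x\not\subseteq g$, and (ii) gives $D(\bar x)\ge D(x)$.

In (iv), no member of $\mathcal C$ has energy below $H(a)$, by the definition of the depth. Proposition 3.1(i) then applies. $\square$

**Proposition 3.3** *For every conservative recombination, $\gamma_N\le 2^n(2^nN)^ne^{-\beta\Gamma}$.*

*Proof.* Possibly after complementing, there are a family $U$ closed under taking supersets, a state $a\in U$ of energy $h$, and a ground state $g\notin U$, such that

- $z\in U$ implies $z\cap a\in U$ and $H(z)\ge h$;
- $z\notin U$ and $z+i\in U$ imply $H(z)\ge h+\Gamma$.

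For injective $H$ this follows from the two propositions above. It extends to general $H$ by perturbation, since there are finitely many choices of $(U,a,g)$ and the inequalities survive the limit.

For a population $\mathbf x$, put $m(\mathbf x)=\bigcap_kx_k$, and let $F$ be the indicator of $m(\mathbf x)\in U$. Recombination does not change $m$, so $\mathcal E_{\rm rec}(F)=0$.

Consider a mutation $\mathbf x\to\mathbf x'$ that changes $F$ from 1 to 0. It removes a site $i$ from an individual $j$, and $z=m(\mathbf x')=m(\mathbf x)\setminus\{i\}$ has energy at least $h+\Gamma$. Choose a set $J$ of at most $n-1$ other individuals with $z=x_j'\cap\bigcap_{k\in J}x_k$.

Each $x_k$ contains $m(\mathbf x)$ and so lies in $U$. Thus $H(p\cup x_k)\ge h$ for every $p$, and (1) gives $H(p\cap x_k)\le H(p)+H(x_k)-h$. Applying this successively for $k\in J$ yields

$$\sum_{k\in J\cup\{j\}}(H(x'_k)-h)\ \ge\ H(z)-h\ \ge\ \Gamma. \tag{7}$$

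Let $\tilde{\mathbf x}$ be obtained from $\mathbf x'$ by replacing the individuals in $J\cup\{j\}$ by $a$. Then $m(\tilde{\mathbf x})\supseteq m(\mathbf x)\cap a$, so $F(\tilde{\mathbf x})=1$. By (7),

$$\pi^{\otimes N}(\mathbf x')\le e^{-\beta\Gamma}\pi^{\otimes N}(\tilde{\mathbf x}).$$

The mutation is determined by $\tilde{\mathbf x}$, the site $i$, and a list of $n$ pairs (index, replaced state), starting with $j$ and allowing repetitions. So at most $n(2^nN)^n$ mutations give the same $\tilde{\mathbf x}$. Each has stationary flow at most $\pi^{\otimes N}(\mathbf x')/n$. Therefore

$$\mathcal E(F)\le(2^nN)^ne^{-\beta\Gamma}\,\pi^{\otimes N}(F=1).$$

Finally, $F=0$ whenever $x_1=g$, so $\operatorname{Var}F\ge2^{-n}\pi^{\otimes N}(F=1)$. $\square$

### 3.3 Populations of any size

In a very large population the intersection of all individuals carries no information. We use instead the number of individuals lying in a suitable set.

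**Definition 3.4** Let $f:2^V\to\{0,1\}$. A *violation* of $f$ is either

- a pair $x,x'$ differing in one site with $f(x)\ne f(x')$, whose *level* is $\max\{H(x),H(x')\}$; or
- a crossing with $f(x)+f(y)\ne f(x')+f(y')$, whose *level* is $\max\{H(x)+H(y),\,H(x')+H(y')\}$.

**Proposition 3.5** *Suppose that $f(a)\ne f(g)$ for a ground state $g$, and that every violation of $f$ has level at least $H(a)+\delta$. Then $\gamma_N\le C_ne^{-\beta\delta}$ for every $N$ and every two-parent crossing-over.*

*Proof.* Let $F=\sum_if(x_i)$. Then $\operatorname{Var}F\ge N\pi(a)\pi(g)\ge N4^{-n}e^{-\beta H(a)}$. Only violations contribute to $\mathcal E(F)$. By reversibility, the stationary flow of $P$ or $R$ through a violation of level $L$ is at most $e^{-\beta L}$. Hence $\mathcal E(F)\le C_nNe^{-\beta(H(a)+\delta)}$. $\square$

The next proposition is the main step. The deepest trap need not itself supply $f$, because crossing-over may split it between two individuals. We show that both pieces then contain traps that are almost as deep, and that a suitable sequence of such splittings has only logarithmic length.

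**Proposition 3.6** *There are a function $f$, a state $a$ and a ground state $g$ with $f(a)\ne f(g)$, such that every violation of $f$ has level at least $H(a)+\Gamma/(8\log_2 2n)$.*

*Proof.* By perturbation we may assume that $H$ is injective. Let $\delta>0$ have the following property:

$(*)$ Whenever $f(a)\ne f(g)$, the function $f$ has a violation of level at most $H(a)+\delta$.

We show that $\Gamma\le8\delta\log_22n$. This suffices, because $(*)$ then fails for every $\delta<\Gamma/(8\log_22n)$, and there are finitely many pairs $(f,a)$. Put

$$\ell=\lceil\log_{3/2}n\rceil,\qquad B=(3\ell+2)\delta.$$

*Step 1: if $y\supseteq g$ and $H(y)\le2\delta$, then $\Phi(g,y)\le B$.*

We use recursive bisection, as in Leighton & Rao [7]. Let $W\subseteq y\setminus g$ with $|W|\ge2$, and put $\rho(x)=|x\cap W|/|W|$. The indicator $f$ of $\rho>1/2$ separates $y$ from $g$. By $(*)$ it has a violation of level at most $3\delta$.

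Some state in this violation has $\rho\in[1/3,2/3]$. Indeed, one flip cannot jump over this interval. A crossing preserves $\rho(x)+\rho(y)$, and if both terms avoid the interval, their sum lies in $[0,2/3)$, $(2/3,4/3)$ or $(4/3,2]$ according as $f(x)+f(y)$ is 0, 1 or 2.

So there is a state $s$ with $H(s)\le3\delta$ that splits $W$ into two parts of size at most $2|W|/3$. Order $W$ recursively, with $W\cap s$ before $W\setminus s$. Starting from $W=y\setminus g$, the recursion has at most $\ell$ levels.

Every proper nonempty initial segment $I$ of $W$ equals $z\cap W$ for a state $z$ constructed as follows.

- If $I=W\cap s$, take $z=s$.
- If $I$ is smaller, take $z=s\cap z'$, where $z'$ represents $I$ in $W\cap s$.
- If $I$ is larger, take $z=s\cup z'$, where $z'$ represents $I\setminus s$ in $W\setminus s$.

By (5), $H(z)\le3\ell\delta$. Hence for $W=y\setminus g$ the state $g\cup I=g\cup(z\cap y)$ has energy at most $B$. These states form a path from $g$ to $y$.

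*Step 2: a deep trap splits.*

For closed $a$, let $D^*(a)$ be the largest depth of a closed subset of $a$ other than $g$, with $D^*(g)=0$. Repeated use of Proposition 3.2(i) and (ii) gives

$$\Phi(x,g)\le H(x)+D^*(a)\qquad\text{for }g\subseteq x\subseteq a. \tag{8}$$

Suppose that $a\neq g$ is closed and $D(a)>B+\delta$, and put $h=H(a)$. Step 1 shows that $h>2\delta$. We claim that there are closed $a',a''\subseteq a$ with

$$H(a')+H(a'')\le h+\delta,\qquad H(a'\cap a'')\le\delta,\qquad D^*(a'),\,D^*(a'')\ge D(a)-\delta. \tag{9}$$

Let $U=U(a,h+D(a))$, and let $S$ be the set of states $x$ with $\Phi(a,x)\le h+\delta+B$. By Propositions 3.1 and 3.2(iv), $S\subseteq U$ and $H\ge h$ on $U$. Let $f(x)$ be the indicator of $(x\cap a)\cup g\in S$. Then $f(a)=1$ and $f(g)=0$, so $f$ has a violation of level at most $h+\delta$.

The map $x\mapsto(x\cap a)\cup g$ preserves $f$, takes violations to violations, and does not raise energies, by (6). We may therefore assume that all states of the violation lie between $g$ and $a$. By the definition of $S$, the violation is not a single flip. So it is a crossing, which we label so that $x\in S$ and $f(x)+f(y)>f(x')+f(y')$.

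Since $H(x)\ge h$, we have $H(y)\le\delta<h$. Thus $y\notin S$, and consequently $x',y'\notin S$. Uniting $x$ with the path of Step 1 from $g$ to $y$ shows that

$$u:=x\cup y=x'\cup y'\in S.$$

If $H(x')\ge h$, then $H(y')\le\delta$, and the same construction joins $x'$ to $u$ with height at most $h+\delta+B$. This contradicts $x'\notin S$. Hence $H(x')<h$, and likewise $H(y')<h$.

Put $a'=\overline{x'}$ and $a''=\overline{y'}$. These are closed subsets of $a$, and the first inequality in (9) holds. Their union contains $u$, so it lies in $U$ and has energy at least $h$. Submodularity then gives the second inequality.

For the third, unite $y'$ with the path from $x'$ to $g$ given by (8). This joins $u$ to $y'$ with height at most $h+\delta+D^*(a')$. Preceded by a path from $a$ to $u$, it is an escape from $a$. Hence

$$D(a)\le\delta+\max\{B,D^*(a')\}.$$

As $D(a)>B+\delta$, we get $D^*(a')\ge D(a)-\delta$. The same holds for $a''$, and (9) is proved.

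*Step 3: counting the splittings.*

Property $(*)$ is unchanged by complementation. So by Proposition 3.2(iii) we may start from a closed $a_0$ with $D(a_0)=\Gamma$. As long as $D(a_j)>B+\delta$, apply (9) to $a_j$ and select one of the two pieces. Inside it, choose a closed $a_{j+1}\ne g$ with $D(a_{j+1})\ge D(a_j)-\delta$.

Call a site *heavy* if every state containing it has energy greater than $\delta$. By (9) the two pieces share no heavy site. While $a_j$ has heavy sites, select a piece with at most half of them. This phase lasts at most $\log_2n+1$ steps.

Once $a_j$ has no heavy site, it is contained in a union of at most $n$ states of energy at most $\delta$. Being closed, it satisfies $H(a_j)\le n\delta$. From then on, select the piece of lower energy. Since $a_{j+1}$ is a closed subset of that piece, (9) gives

$$H(a_{j+1})-\delta\le\tfrac12\,(H(a_j)-\delta).$$

A further step requires $H(a_j)>2\delta$, so this phase also lasts at most $\log_2n+1$ steps.

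The process ends with a depth of at most $B+\delta$. Therefore

$$\Gamma\le B+\delta+(2\log_2n+2)\delta=(3\ell+2\log_2n+5)\delta\le8\delta\log_22n.\qquad\square$$

### 3.4 The zero-field Ising model

Let $G$ be a connected graph on $V$, with multiple edges allowed, and let $H(x)$ be the number of edges between $x$ and $V\setminus x$. The ground states are $\emptyset$ and $V$.

The *cutwidth* of $G$ is the least height of a decreasing path from $V$ to $\emptyset$. A *hierarchy* is a family of sets obtained by splitting $V$ into two nonempty parts, and continuing with each part until only single sites remain. The *carving width* $w$ is the minimum over hierarchies of the largest $H(A)$ with $A$ in the hierarchy [8].

We use the tangle theorem of Robertson & Seymour [9], in its form for connectivity functions [10]. Applied to $H$, it gives a family $\mathcal T$ of sets of energy less than $w$ such that

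- if $H(x)<w$, then $x$ or $V\setminus x$ belongs to $\mathcal T$;
- no three members of $\mathcal T$, not necessarily distinct, cover $V$;
- no set $V\setminus\{i\}$ belongs to $\mathcal T$.

**Proposition 3.7** *The barrier $\Gamma$ equals the cutwidth. For every $N$ and every two-parent crossing-over, $\gamma_N\le C_ne^{-\beta w/2}$.*

*Proof.* Let $L$ be the cutwidth. Intersecting $x$ with an optimal decreasing path gives $\Phi(x,\emptyset)\le H(x)+L$. Conversely, $\emptyset\notin U(V,L)$, so Proposition 3.1 gives $\Phi(V,\emptyset)\ge L$. Thus $\Gamma=L$.

Let $f$ be the indicator of $\mathcal T$. Then $f(\emptyset)=1$ and $f(V)=0$.

Suppose $H(x)+H(y)<w$. By (5) and the first two tangle properties, both $x$ and $y$ are in $\mathcal T$ exactly when $x\cup y\in\mathcal T$. Similarly, neither is in $\mathcal T$ exactly when $V\setminus(x\cap y)\in\mathcal T$. So no crossing of level less than $w$ violates $f$.

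Suppose that $x,x'$ differ at the site $i$ and have energies less than $w/2$. Then $H(\{i\})\le H(x)+H(x')<w$, so $\{i\}\in\mathcal T$. If $x\in\mathcal T$ and $x'\notin\mathcal T$, the members $x$, $V\setminus x'$ and $\{i\}$ would cover $V$.

Hence all violations have level at least $w/2$, and Proposition 3.5 applies with $a=V$ and $g=\emptyset$. $\square$

For the converse we reduce the gap to an inequality for two individuals, in the spirit of the spectral theory of mean-field Bose gases (cf. [11]). For uniform crossing-over, define on the complex space $L^2(\pi)^{\otimes2}$

$$K=(I-P)\otimes I+I\otimes(I-P)+(I-R).$$

Then $0\le K\le4I$, and $\mathcal E$ is the quadratic form of $\frac1{N-1}\sum_{i<j}K_{ij}$.

We need the following consequence of the finite de Finetti theorem for symmetric tensors [12]. Let $A$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$, with $\langle u\otimes u,A(u\otimes u)\rangle\ge0$ for all $u$. Then every symmetric $\Psi\in(\mathbb C^d)^{\otimes M}$, $M\ge2$, satisfies

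$$\langle\Psi,A_{12}\Psi\rangle\ge-C_0\,\frac dM\,\|A\|\,\|\Psi\|^2, \tag{10}$$

where $C_0$ is an absolute constant.

**Proposition 3.8** *Let $0<\kappa\le1$, and suppose that $\langle u\otimes u,K(u\otimes u)\rangle\ge\kappa\operatorname{Var}u$ for all unit vectors $u\in L^2(\pi)$. Then $\gamma_N\ge\min\{\kappa/8,2^{-n}\}$ for $N\ge C_n\kappa^{-2}$.*

*Proof.* The generator commutes with permutations of the individuals. Uniform crossing-over transposes two whole individuals with probability at least $2^{-n}$. On the orthogonal complement of the symmetric functions, the transpositions $\tau_{ij}$ satisfy $\sum_{i<j}(I-\tau_{ij})\ge NI$ [13]. So the eigenvalues there are at least $2^{-n}$.

Let $F$ be a real symmetric unit eigenfunction of mean zero, with eigenvalue $\lambda$. We may assume $\lambda\le1$. Let $E_i$ integrate out $x_i$, and put

$$Q_i=I-E_i,\qquad q=\|Q_1F\|^2,\qquad r=\|Q_1Q_2F\|^2.$$

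The Efron-Stein inequality $\operatorname{Var}F\le\sum_i\|Q_iF\|^2$ gives $q\ge1/N$. By symmetry, $\langle F,K_{12}F\rangle=2\lambda/N\le2q$, and hence $\|K_{12}F\|^2\le8q$.

Testing the eigenvalue equation against $Q_1F$ gives

$$\lambda q=\frac{N-2}2\langle Q_1F,K_{23}Q_1F\rangle+\langle Q_1F,K_{12}F\rangle.$$

The last term is at most $3q$ in absolute value. Hence $\langle Q_1F,K_{23}Q_1F\rangle\le8q/(N-2)$.

For fixed $x_1$, the function $Q_1F$ is symmetric in the other $N-1$ variables. Apply (10) to it with the operator $K_{23}-\kappa Q_2$, and average over $x_1$. This gives

$$\kappa r\le\frac{8q}{N-2}+\frac{4C_02^nq}{N-1}.$$

So $r\le\kappa q/100$ when $N\ge C_n\kappa^{-2}$.

Next, put $u\propto1+\epsilon v$ in the hypothesis, with $v$ of mean zero, and let $\epsilon\to0$. This gives

$$\|K^{1/2}(v\otimes1+1\otimes v)\|^2\ge\kappa\|v\|^2.$$

Write

$$F=E_1E_2F+(Q_1E_2+E_1Q_2)F+Q_1Q_2F.$$

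The operator $K_{12}$ annihilates the first term. For fixed $x_3,\dots,x_N$, the second has the form $v\otimes1+1\otimes v$, and the average of $\|v\|^2$ is $q-r$. Therefore

$$\sqrt{2\lambda/N}=\|K_{12}^{1/2}F\|\ge\sqrt{\kappa(q-r)}-2\sqrt r\ge\tfrac12\sqrt{\kappa q}.$$

Since $Nq\ge1$, we obtain $\lambda\ge\kappa/8$. $\square$

**Proposition 3.9** *For the zero-field Ising model, the hypothesis of Proposition 3.8 holds with $\kappa=C_n^{-1}e^{-2\beta w}$.*

*Proof.* Let $\|u\|=1$ and $\epsilon^2=\langle u\otimes u,K(u\otimes u)\rangle$. Keeping one term of the Dirichlet form at a time gives, for every single flip and every crossing respectively,

$$\min\{\pi(x),\pi(x')\}\,|u(x)-u(x')|^2\le C_n\epsilon^2, \tag{11}$$

$$\min\{\pi(x)\pi(y),\pi(x')\pi(y')\}\,|u(x)u(y)-u(x')u(y')|^2\le C_n\epsilon^2. \tag{12}$$

Choose $a$ with $\pi(a)|u(a)|^2\ge2^{-n}$. Fix any state $b$ and an optimal hierarchy. For $A$ in the hierarchy, put

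$$z_A=(b\cap A)\cup(a\setminus A),\qquad r_A=u(z_A)/u(a).$$

Let $e_A$ be the number of edges inside $A$ that are cut by $b$. Then $H(z_A)\le H(a)+e_A+w$.

If $A$ splits into $A'$ and $A''$, then $e_{A'}+e_{A''}\le e_A$, and $(z_{A'},z_{A''})\to(z_A,a)$ is a crossing. Both of its sides have total energy at most $2H(a)+e_A+2w$. With $\eta=C_n\epsilon e^{\beta w}$, inequalities (11) and (12) therefore give

$$|r_{\{i\}}-1|\le\eta,\qquad |r_A-r_{A'}r_{A''}|\le\eta\,e^{\beta e_A/2}.$$

The quantities $t_A=e^{-\beta e_A/2}|r_A-1|$ thus satisfy $t_A\le\eta+t_{A'}+t_{A''}+t_{A'}t_{A''}$, and so

$$1+t_A\le(1+\eta)(1+t_{A'})(1+t_{A''}).$$

The hierarchy has $2n-1$ members, which gives $1+t_V\le(1+\eta)^{2n-1}$.

Put $\theta=4n2^{n/2}\eta$, and suppose first that $\theta\le1/2$. Then $t_V\le4n\eta$. Since $z_V=b$ and $e_V=H(b)$,

$$\pi(b)\,|u(b)-u(a)|^2\le(4n\eta)^2|u(a)|^2.$$

Summing over $b$ gives $\|u-u(a)\|\le\theta|u(a)|$. As $\|u\|=1$, it follows that $|u(a)|\le2$, and then $\operatorname{Var}u\le4\theta^2$. This last inequality is trivial when $\theta>1/2$. In both cases $\operatorname{Var}u\le C_ne^{2\beta w}\epsilon^2$. $\square$

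Together with (4), the propositions give the following.

**Theorem 3.10** *Let $H$ be a submodular energy on $n\ge2$ binary variables, with barrier $\Gamma>0$. For all $\beta\ge0$ and $N\ge2$, the following statements hold.*

1. *For every conservative recombination,*
$$C_n^{-1}e^{-\beta\Gamma}\le\gamma_N\le C_nN^ne^{-\beta\Gamma}.$$
*In particular, $-\beta^{-1}\log\gamma_N\to\Gamma$ as $\beta\to\infty$ whenever $N=e^{o(\beta)}$.*

2. *For every two-parent crossing-over,*
$$\gamma_N\le C_n\exp\Big(-\frac{\beta\Gamma}{8\log_22n}\Big).$$

3. *Let $H$ be the zero-field Ising energy of a connected graph of carving width $w$. Then $\Gamma$ is the cutwidth of the graph. Every two-parent crossing-over has $\gamma_N\le C_ne^{-\beta w/2}$, and uniform crossing-over has $\gamma_N\ge C_n^{-1}e^{-2\beta w}$ whenever $N\ge C_ne^{4\beta w}$.* $\square$

## 4 Relationship with other MCMC speedup results

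Reversible crossing-over also appears in evolutionary Monte Carlo [14, 15] and, in statistical mechanics, in Houdayer's two-replica cluster move [16]. Caputo and Sinclair [17] study exchange dynamics for the Ising model in an infinite population without mutation, and prove fast convergence at high temperature. Their kernels and Houdayer's move are two-parent crossing-overs in our sense, so the upper bounds on the gap apply to them. We know of no earlier determination of how such moves affect ferromagnetic barriers as the population grows.

Methods that use several temperatures are outside our setting. So is the Swendsen-Wang algorithm, which changes the number of ones at many sites at once. Theorem 3.10 gives a quantitative form to the distinction drawn in [1] between that algorithm and GO-MCMC.

For a single chain, the bound on the relaxation time in terms of cutwidth is due to Berger, Kenyon, Mossel and Peres [18], and the equality in Proposition 3.7 is a form of the classical monotonicity theorem of graph searching [5]. Logarithmic ratios between linear and tree-like widths of graphs are also classical [7, 19]. The new points here are that tangles give quantities conserved by low-energy crossings, and that a large population attains the tree-like width. Proposition 3.6 carries the logarithmic ratio over to arbitrary submodular energies, whose deepest trap may lie far above the ground state.

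Sudholt's optimization result for trees [3] uses fitness sharing to keep its two individuals different. A reversible sampler with target $\pi^{\otimes N}$ has no such mechanism. Theorem 3.10(1) shows that it gets no gain in the exponent from a bounded population.

## 5 Examples

### 5.1 Favorable case: a tree

Let $G$ be the complete ternary tree of height $k$, so that $n=(3^{k+1}-1)/2$. Splitting off the subtrees of each vertex one at a time gives a hierarchy with $H(A)\le4$. Thus $w\le4$.

The cutwidth is at least $k$, by a standard induction. In any ordering of the vertices, one of the three main subtrees contains neither the first nor the last vertex. The path between those two vertices avoids that subtree and crosses every cut of the ordering, adding one to the subtree's own width.

Updates occur at a total rate of order $N$, so $N/\gamma_N$ measures the work per relaxation time. For $N=e^{o(\beta)}$ and any conservative recombination, this work is at least $e^{(k-o(1))\beta}$. For uniform crossing-over with $N=\lceil C_ne^{16\beta}\rceil$,

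$$\gamma_N\ge C_n^{-1}e^{-8\beta},\qquad N/\gamma_N\le C_ne^{24\beta}.$$

The barrier is therefore divided by a factor of order $\log n$, matching Theorem 3.10(2). For $k>24$, the large population is exponentially cheaper in total than any subexponential one.

### 5.2 Unfavorable case: a square lattice

The $L\times L$ grid has cutwidth at most $L+1$. Every hierarchy contains a set $A$ with between one third and two thirds of the sites.

Suppose that $r$ rows and $c$ columns meet both $A$ and its complement, so that $H(A)\ge r+c$. If $r,c<L$, all the other rows and columns lie on the same side. This forces $rc\ge L^2/3$. In either case $r+c\ge L$, and so $w\ge L$.

A barrier of at least $L/2$ thus survives every two-parent crossing-over in every population. The Swendsen-Wang algorithm, by contrast, passes between the two ground states in a single step.

### 5.3 An energy that is not submodular

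Let $n=6$, and let $H(x)=1$ if $|x|=3$ and $H(x)=0$ otherwise. Then $\Gamma=1$.

For $N=2$, mutation divides the pairs of energy zero into four classes, according to the side of the middle layer on which each individual lies. The crossing $(\{1,2\},\{3,4\})\to(\{1,2,3,4\},\emptyset)$, its complement, and the exchange of whole individuals connect all four. By [2], the gap with uniform crossing-over stays bounded away from zero as $\beta\to\infty$. So submodularity cannot be dropped from the first two parts of Theorem 3.10.

## 6 Conclusions

For submodular energies on a fixed number of bits, reversible recombination leaves the low-temperature barrier unchanged unless the population is exponentially large. Two-parent crossing-over can then divide the barrier by a factor of order $\log n$, and by no more. For the zero-field Ising model, the attainable barrier is the carving width up to a factor of two.

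We have not determined the exact exponent between $w/2$ and $2w$, or the full trade-off between the exponent and the growth rate of the population. It also remains open whether Ising ferromagnets obey similar limits at a fixed temperature as $n$ grows, where entropy contributes to the barriers.
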